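# Quantum Bandit Convex Optimization using Power Spectra of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner can write a loss function into the phase of a wave function and then sample the power spectrum. We use this operation to obtain new regret bounds for bandit convex optimization in dimension $d$ over $T$ rounds. The losses are arbitrary convex functions with values in $[0,1]$. The learner makes one query per round and pays the loss at the point queried. For adversarial losses with exact feedback, we show that the minimax regret is $\sqrt{dT}$ up to a factor $O(\sqrt{\log T})$, as it is under full information. For a fixed loss with noisy feedback, we prove regret $d^2\,\mathrm{polylog}(dT)$. The previous bound was $\tilde O(d^5\log^2T)$, in a model where queries incur no loss. As a consequence, $\tilde O(d^2/\varepsilon)$ noisy quantum queries find an $\varepsilon$-minimizer, a task for which classical algorithms need $\Omega(d^2/\varepsilon^2)$. The proof stores running sums of gradients and Hessians as spatial frequencies, so that measurement noise does not build up over the iterations.

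## 1. Introduction

Bandit convex optimization is a basic model of sequential decision making with limited feedback [9]. In round $t$, a learner chooses a point $X_t$ in a convex body $K\subset\mathbb R^d$ and observes only the value there of a convex loss $f_t:K\to[0,1]$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E f_t(X_t)-\inf_{u\in K}\sum_{t=1}^Tf_t(u).\tag{1}$$

In the *adversarial* problem the sequence of losses is arbitrary. In the *stochastic* problem the loss is fixed and the observations are noisy.

In both problems, classical learners suffer regret $\Omega(d\sqrt T)$ when $T\ge d^2$ [7, 23]. Upper bounds include $\tilde O(d^{2.5}\sqrt T)$ for the adversarial problem [17]. For the stochastic problem they range from $\tilde O(d^{1.5}\sqrt T)$ to $\tilde O(d^{1.75}\sqrt T)$, depending on the domain [10, 18].

A quantum learner may query a superposition of points. He, Yang, Zhang and Li [13] showed that a constant number of such queries per round gives the regret of online gradient descent for Lipschitz losses. For the stochastic problem, Li and Zhang [20] obtained regret $\tilde O(d^5\log^2T)$ by quantum simulated annealing. Their regret is measured on a separate sequence of guesses, and it corresponds to $\tilde O(d^5/\varepsilon)$ queries for optimization. Later algorithms for inexact evaluations [2, 5] have costs that grow faster than $1/\varepsilon$, so they do not give logarithmic regret.

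Two questions remain. How much regret does a single quantum query per round lose against full information? And can logarithmic regret be achieved without so high a power of the dimension? The bound of [20] falls below $d\sqrt T$ only when $T$ exceeds about $d^8$.

## 2. Main Contribution

Theorem 4.2 answers the first question. With exact feedback, one query per round gives

$$\mathrm{Reg}_T=O\big(\sqrt{dT\log T}\big),$$

and regret $\Omega(\sqrt{dT})$ is unavoidable in the worst case.

Our principal result, Theorem 5.1, answers the second. With noisy feedback,

$$\mathrm{Reg}_T\le d^2\,\mathrm{polylog}(dT).$$

Up to logarithms, this is below the classical lower bound for every $T\ge d^2$. That is the whole range in which a classical learner can have sublinear regret. Neither theorem needs a Lipschitz assumption or a condition on the shape of $K$.

We do not determine the optimal exponent of $d$ for noisy feedback. Proposition 6.3 shows that it is at least one.

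### 2.1. Connections to gradient estimation and private counting

Jordan [16] read a gradient from the Fourier transform of a phase. Gurumoorthy and Rangarajan [12] proved, for distance transforms $S$, that the power spectrum of $\exp(iS/\tau)$ tends to the distribution of $\nabla S$ as $\tau\to0$. We use a second-moment form of this relation at finite $\tau$. The near-linearity of a convex function around a random point was exploited in [19], and in quantum algorithms in [1, 4, 13]. Theorem 4.2 is the easier of our results. It combines these ideas with exponential weights on linearized losses [14].

Theorem 5.1 uses the following known tools:

- Gaussian smoothing with Hessian updates [18];
- the convex extension of [10];
- the conversion of probabilities to phases and the cancellation of higher-order terms [11], the latter in the form familiar from K-convexity estimates [22];
- the dyadic decomposition from private counting and private online learning [6, 8, 15].

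The new steps are to accumulate an adaptive sequence of gradients and Hessians coherently, and to analyze a second-order method driven only by the resulting noisy sums.

## 3. The Quantum Bandit Model

The learner knows $K$. It has a quantum memory and may apply any operation that does not involve the loss. We count only queries.

The environment assigns a unitary $O_x$ to every $x\in K$. To make a query, the learner selects a register $L^2(\Omega)$ and a measurable map $x:\Omega\to K$, and $O_{x(\omega)}$ is applied controlled on $\omega$. In (1), $X_t$ is the point $x(\omega)$, where $\omega$ has the law that a measurement of the register would produce at that moment. We consider two kinds of feedback.

- **Exact feedback.** The losses are fixed in advance. In round $t$, $O_x$ adds $\lfloor2^bf_t(x)\rfloor$ to an answer register modulo $2^{b+1}$.
- **Noisy feedback.** All losses equal $f$, and we write $f^*=\inf_Kf$. Measuring $O_x|0\rangle$ gives a number $Y$ with $\mathbb EY=f(x)$ and $\mathbb E\exp((Y-f(x))^2)\le e$. Each round uses the oracle or its inverse once.

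By John's theorem, we may choose affine coordinates in which $B\subset K\subset dB$, where $B$ is the unit ball. We assume $T\ge3$. The *power spectrum* of a unit vector $\psi\in L^2(\mathbb R^n)$ is the probability density $|\hat\psi|^2$. It is sampled by applying the Fourier transform and measuring.

We need two standard facts. The first is Borell's lemma [3]. If $\nu$ is a log-concave probability measure and $\mathcal C$ is a symmetric convex set with $\nu(\mathcal C)\ge3/4$, then

$$1-\nu(t\mathcal C)\le3^{-t/2}\qquad(t\ge1).\tag{2}$$

The second follows from Jensen's inequality. If $\varphi$ is convex and $z$ is standard Gaussian, then $\mathbb E\varphi(m+\Sigma^{1/2}z)$ is convex in $m$ and nondecreasing in $\Sigma$.

## 4. The Power Spectrum under Exact Feedback

Let $\chi(y)=\prod_ih^{-1/2}\cos(\pi y_i/2h)$ on $[-h,h]^d$, and let $\chi=0$ elsewhere. The following lemma is proved in Appendix A.

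**Lemma 4.1.** *Let $f$ be convex and $L$-Lipschitz on a neighborhood of $m+[-2r,2r]^d$, and let $h\le r/d$. Draw $c$ uniformly from $m+[-r,r]^d$. Then draw $\xi/\tau$ from the power spectrum of $\psi(x)=\chi(x-c)\exp(if(x)/\tau)$. We have*

$$\mathbb E|\xi-\nabla f(c)|^2\le\frac{6d^{3/2}L^2h}{r}+\frac{\pi^2d\tau^2}{4h^2}.$$

**Theorem 4.2.** *With exact feedback of $b=O(\log(dT))$ bits, one query per round achieves $\mathrm{Reg}_T=O(\sqrt{dT\log T})$ on every convex body. On the cube, for $T\ge d$, every learner has regret $\Omega(\sqrt{dT})$ on some sequence of losses.*

### 4.1. An Intuitive View of Theorem 4.2

By Lemma 4.1, one query reveals a gradient. The gradient may be very large, but the linear function that it defines rises by at most one anywhere on $K$. For a centered log-concave random variable, an upper bound controls the lower tail as well. The gradient is therefore small in the geometry of exponential weights.

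### 4.2. Proof of Theorem 4.2

Put $K'=(1-1/T)K$ and $r=1/(4dT^2)$. Within distance $1/(2T)$ of $K'$, every loss has gradients of norm at most $L=2T$. Let $p_t$ be the density on $K'$ proportional to $\exp(-\eta\sum_{s<t}\xi_s\cdot y)$, and let $m_t$ be its mean. In round $t$, obtain $c_t$ and $\xi_t$ from Lemma 4.1 with $m=m_t$.

This takes one query. If the answer register is in a Fourier basis state, the oracle multiplies by $\exp(i\pi kf_t(x))$ for a chosen integer $k$, up to an error $\pi k2^{-b}$. We take $\tau=1/(\pi k)$. Choose $h$, then $\tau$, then $2^{-b}$ to be sufficiently small inverse polynomials in $dT$. With probability at least $1-2/T$, every round then satisfies $|\xi_t-\nabla f_t(c_t)|\le1/(dT)$. The complementary event contributes at most 2 to the regret.

On the good event, convexity gives

$$\xi_t\cdot(y-m_t)\le f_t(y)-f_t(c_t)+3/T\le2\qquad(y\in K).\tag{3}$$

For $y\sim p_t$, the variable $V=\xi_t\cdot(y-m_t)$ is log-concave and centered. Hence $\mathbb E|V|=2\mathbb EV_+\le4$. Applying (2) to $[-16,16]$ shows that $V$ has exponential tails with absolute constants. Thus $\mathbb Ee^{-\eta V}\le e^{C_1\eta^2}$ for $0\le\eta\le\eta_0$, where $C_1$ and $\eta_0$ are absolute. These expectations telescope to give

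$$\frac1{\mathrm{vol}\,K'}\int_{K'}\exp\Big(-\eta\sum_t\xi_t\cdot(y-m_t)\Big)dy\le e^{C_1\eta^2T}.$$

Fix $u\in K$ and restrict the integral to $(1-1/T)\big((1-1/T)u+K/T\big)$. This set has relative volume $T^{-d}$, and $f_t\le f_t(u)+2/T$ on it. By (3),

$$\sum_t\big(f_t(c_t)-f_t(u)\big)\le5+\frac{d\log T}{\eta}+C_1\eta T.$$

Every point in the support of query $t$ has loss at most $f_t(c_t)+1/T$. Taking $\eta=\sqrt{d\log T/T}$ proves the upper bound. If this value exceeds $\eta_0$, the trivial bound $T$ suffices.

For the lower bound, take $K=[-1,1]^d$ and divide the rounds into $d$ nearly equal blocks. In block $i$, let $f_t(x)=(1+\sigma_tx_i)/2$ with independent random signs $\sigma_t$. The law of $X_t$ does not depend on $\sigma_t$, so the learner's expected loss is $T/2$. The best fixed point gains $\Omega(\sqrt{T/d})$ in expectation in each block. ∎

## 5. Spatial Frequencies as Running Sums

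With noisy feedback, a phase $\exp(if/\tau)$ costs about $1/\tau$ queries, so the very small $\tau$ of Section 4 is too expensive. We now show how to spread the phase over the iterations.

**Theorem 5.1.** *With noisy feedback, there is a learner that has $\mathrm{Reg}_T\le d^2\,\mathrm{polylog}(dT)$ for every convex body $K$ and every convex $f:K\to[0,1]$.*

### 5.1. An Intuitive View of Theorem 5.1

The learner keeps a Gaussian whose average excess loss is at most $\Delta$, and whose center is within about $d$ standard deviations of a minimizer. One stage halves $\Delta$ in about $d^2$ small steps. Gradients move the center and Hessians reshape the covariance. Each step uses about $1/\Delta$ queries at excess loss about $\Delta$, so it costs constant regret.

A single step carries too little phase to measure its gradient. However, the updates depend only on *sums* of gradients and Hessians, and multiplying linear phases adds their frequencies. A register that receives many phases before it is measured reports their sum with the noise of one measurement. Logarithmically many registers at a time supply all the partial sums.

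### 5.2. Proof of Theorem 5.1

We divide the proof into steps and prove the lemmas in the appendices. Table 1 collects the notation. The absolute constant $C$ is chosen large enough that $\ell$ dominates every other absolute constant.

**Table 1.** Symbols used in the proof.

| Symbol | Meaning |
|---|---|
| $\ell=\lceil C\log(dT)\rceil$, $\alpha=e^{-\ell}$ | Logarithmic factor and error scale |
| $\kappa=10^{-2}$, $\gamma=10^{-4}$ | Fixed constants |
| $R=d\ell^4$ | Bound on the distance to the minimizer |
| $N=100d^2\ell^{11}$ | Number of steps in a stage |
| $\lambda=\ell^{-3}$, $\beta=d\ell^2/N$ | Step sizes; note that $\lambda\kappa N=R^2$ |
| $F,g,H$ | Smoothed excess loss, gradient and Hessian |
| $z,z',z''$ | Independent standard Gaussian vectors in $\mathbb R^d$ |

#### Extending the loss beyond the body

Let $\|\cdot\|_K$ be the gauge of $K$, and define

$$q(x)=\max(1,\|x\|_K),\qquad\Pi(x)=\frac{(1-\alpha)x}{q(x)},\qquad\bar f(x)=q(x)f(\Pi(x))+\frac{q(x)-1}{\alpha}.$$

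**Lemma 5.2.** *The function $\bar f$ is convex and $(2/\alpha)$-Lipschitz on $\mathbb R^d$, and $f(\Pi(x))\le\bar f(x)\le1+2|x|/\alpha$. It has a minimizer $u\in K$, and $\bar f(u)\le\min(1,f^*+\alpha)$.*

The proof is in Appendix B. Whenever we need $\bar f(x)$, we query $\Pi(x)$. The regret of doing so is at most $\bar f(x)-\bar f(u)+\alpha$.

#### Writing an average into the phase

**Lemma 5.3.** *Consider a register in a given state, and let $Z$ denote its position. Let $\omega$ be an independent random variable with a known law. Let $x(Z,\omega)\in\mathbb R^d$ and $c(\omega)\in[-\Gamma,\Gamma]$ be known functions. Put $\bar F=\mathbb E\bar f(x(Z,\omega))-\bar f(u)$, and suppose that*

$$\Gamma(\bar F+1/T)\le\ell^4.\tag{4}$$

*Then the state can be multiplied by $\exp\big(i\,\mathbb E_\omega[c(\omega)\bar f(x(Z,\omega))]\big)$ with error at most $e^{-\ell/3}$ in norm. This uses $O((1+\Gamma)\ell)$ queries, whose total regret is $O(\ell^5)$.*

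The proof is in Appendix C. We call this operation a *phase gate*. We first analyze an ideal process in which the intended phases are applied exactly, and we account for the errors at the end.

#### Setting up a stage

A stage starts from a point $\mu$, an invertible matrix $A$ with $\|A\|\le e^{5\ell}$, and a number $\Delta\ge1/T$. Put

$$\varphi(y)=\bar f(\mu+Ay)-\bar f(u),\qquad v=A^{-1}(u-\mu).$$

Thus $\varphi\ge0$ and $\varphi(v)=0$. We call $(\mu,A)$ *$\Delta$-good* if

$$\mathbb E\varphi(z)\le\Delta\qquad\text{and}\qquad|v|\le R,\tag{5}$$

and we assume that this holds at the start of the stage.

A *window* is a pair $(m,S)$ with $|m|\le e^\ell$ and $0\preceq S\preceq200I$. It defines the Gaussian point

$$x=m+S^{1/2}z+\gamma z'+\gamma z''.$$

Let $F=\mathbb E\varphi(x)$, and let $g$ and $H\succeq0$ be the gradient and Hessian of this expectation with respect to $m$. The function $\varphi$ is $2e^{6\ell}$-Lipschitz, so $\|\varphi(x)\|_{L^2}\le e^{8\ell}$. With $a=(1,z'/\sqrt d)\in\mathbb R^{d+1}$, Gaussian integration by parts gives

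$$G:=\mathbb E[\varphi(x)z''a^{\top}]=\Big[\gamma g,\ \frac{\gamma^2}{\sqrt d}H\Big]\in\mathbb R^{d\times(d+1)}.\tag{6}$$

**Lemma 5.4.** *Fix a window.*

*(i) Except with probability $e^{-\ell}$, the learner can find a number $M$ with*

$$M\ge\Delta,\qquad F\le2M,\qquad M\le4(F+\Delta),\tag{7}$$

*using $O(\ell^2)$ phase gates that satisfy (4) with $\Gamma\le1/\Delta$.*

*(ii) Let $w=1/M$. Any state on $\mathbb R^{d\times(d+1)}$ whose position $Z$ is standard Gaussian can be multiplied by $\exp(iw\langle Z,G\rangle)$, up to a global phase and an error $2e^{-\ell/3}$. This uses one phase gate that satisfies (4) with $\Gamma=2\ell^3w$.*

The proof is in Appendix D.

#### Reading the running sums

The stage has steps $s=1,\dots,N$. Step $s$ uses a window $(m_s,S_s)$, with associated quantities $F_s,g_s,H_s,G_s$ and weight $w_s=1/M_s$.

For each dyadic interval $I\subset\{1,\dots,N\}$, prepare a register with wave function proportional to $\exp(-|Z|^2/4)$. In step $s$, apply Lemma 5.4(ii) to every register whose interval contains $s$. There are at most $\ell$ of them. When $I$ ends, sample the power spectrum of its register.

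Given the classical history, the registers are in a product state. The register of $I$ ends with wave function proportional to

$$\exp\Big(-\frac{|Z|^2}4+i\Big\langle Z,\sum_{s\in I}w_sG_s\Big\rangle\Big).$$

The sample is therefore $\sum_{s\in I}w_sG_s$ plus a matrix of independent $\mathcal N(0,1/4)$ entries. This matrix is independent of the history.

Every initial segment is a disjoint union of at most $\ell$ dyadic intervals. So for each $s\le N+1$, the learner knows

$$\sum_{j<s}w_jG_j+\Xi_s$$

before step $s$. Here $\Xi_s$ has independent centered Gaussian entries with a common variance at most $\ell$.

#### Updating the center and the covariance

Define

$$\tilde m_s=-\lambda\sum_{j<s}w_jg_j,\qquad\tilde P_s=\kappa I+\beta\sum_{j<s}w_jH_j.\tag{8}$$

The learner evaluates these expressions on the noisy sums, using (6) and symmetrizing the Hessian block. Call the results $m_s$ and $P_s$, and put $S_s=P_s^{-1}$. If this fails to define a window, the learner gives up and plays $0$ from then on.

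At the end of the stage, set

$$W=\sum_sw_s,\qquad\bar m=\frac1W\sum_sw_sm_s,\qquad\mu'=\mu+A\bar m,\qquad A'=A(3P_{N+1})^{-1/2}.$$

**Lemma 5.5.** *In the ideal process, except with probability $e^{-\ell/2}$, the stage is completed, all its gates satisfy (4), the pair $(\mu',A')$ is $(\Delta/2)$-good, and $\|A'\|\le9\|A\|$.*

The proof is in Appendix E.

#### Combining the stages

By Lemma 5.2, the pair $(0,I)$ is $\Delta$-good for $\Delta=3\sqrt d/\alpha$. Run stages, halving $\Delta$ each time, until $\Delta\le1/T$ or the rounds run out. If rounds remain, play $\Pi(\mu)$, whose excess loss is at most $2/T$. There are at most $2\ell$ stages, so $\|A\|\le9^{2\ell}\le e^{5\ell}$ throughout.

In total there are $d^2\ell^{O(1)}$ gates. Until the first failure, each has regret $O(\ell^5)$ when it is applied to the state of the ideal process. Now replace the ideal gates by their implementations, one at a time. The gate errors and the failure probabilities sum to at most $d^2\ell^{O(1)}e^{-\ell/3}\le T^{-2}$. The regret of a round is the expectation of an observable with values in $[0,1]$, so these errors add $O(1)$ to the total. Hence $\mathrm{Reg}_T\le d^2\ell^{O(1)}$. ∎

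## 6. Consequences of the Main Theorem

**Corollary 6.1.** *For $0<\varepsilon\le1/2$, a point $x\in K$ with $f(x)\le f^*+\varepsilon$ can be found with probability at least $2/3$ using $(d^2/\varepsilon)\,\mathrm{polylog}(d/\varepsilon)$ noisy queries.*

*Proof.* Set $T=\lceil2/\varepsilon\rceil$ in Table 1 and run all the stages, with no limit on the number of rounds. A stage uses $d^2\ell^{O(1)}(1+1/\Delta)$ queries, and these counts sum to the stated bound. At the end, Jensen's inequality and Lemma 5.2 give $f(\Pi(\mu))\le f^*+\alpha+\Delta\le f^*+\varepsilon$. ∎

**Corollary 6.2.** *The bound of Theorem 5.1 also holds when regret is measured on classical guesses, as in [20].*

*Proof.* Guess $\Pi(\mu)$ throughout each stage. Its excess loss is at most $\min(1,2\Delta)$, and the stage lasts at most $d^2\ell^{O(1)}(1+1/\Delta)$ rounds. ∎

A standard hybrid argument shows that the dependence on $\varepsilon$ is optimal up to logarithms.

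**Proposition 6.3.** *For $\varepsilon\le1/16$, the task of Corollary 6.1 requires at least $d/(60\varepsilon)$ queries on the cube. The worst-case regret with noisy feedback is $\Omega(\min(d,T))$.*

*Proof.* Let $\sigma\in\{\pm1\}^d$ be uniform, and put $f(x)=\frac12+\frac{4\varepsilon}d\sigma\cdot x$ on $[-1,1]^d$. Let $O_x$ rotate a qubit through the angle $\arcsin\sqrt{f(x)}$. Flipping $\sigma_i$ changes the oracle by at most $10\varepsilon/d$ in operator norm. Any point $x$ produced after $n$ queries therefore has $\mathbb E\sigma_ix_i\ge-10n\varepsilon/d$.

If $n<d/(60\varepsilon)$, the expected excess loss of $x$ exceeds $10\varepsilon/3$. The excess never exceeds $8\varepsilon$, so success with probability $2/3$ is impossible. For the regret bound, take $\varepsilon=1/16$ and apply the same estimate to the query points. ∎

## 7. Significance of the Results and Concluding Remarks

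With exact quantum feedback, the price of bandit information in convex optimization is at most $O(\sqrt{\log T})$ in the minimax sense. With noisy quantum feedback, the regret is polylogarithmic in $T$ and at most quadratic in $d$, even though every query is charged.

### 7.1. Advantages of the approach

The algorithm of Section 5 never needs an accurate estimate of an individual gradient or Hessian. It can take $d^2$ adaptive steps while each partial sum carries only logarithmically many measurement errors. It also needs no random walk, and hence no bound on a mixing time.

### 7.2. Open directions

For noisy feedback, the exponent of $d$ lies between one and two, both for regret and for optimization. The two exponents may differ. We have not optimized the logarithmic factors or analyzed gate complexity. The algorithm uses the inverse oracle and keeps registers coherent over many rounds, and it would be useful to know how far these requirements can be relaxed.

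## Appendix A. Proof of Lemma 4.1

Fix $c$ and a vector $b\in\mathbb R^d$. The function $\psi$ is Lipschitz and compactly supported, and

$$(-i\tau\nabla-b)\psi=\big((\nabla f-b)\chi-i\t\nabla\chi\big)e^{if/\tau},$$

where $\chi$ is evaluated at $x-c$. Plancherel's theorem gives

$$\mathbb E\big[|\xi-b|^2\,\big|\,c\big]=\int|\nabla f(c+y)-b|^2\chi(y)^2dy+\frac{\pi^2d\tau^2}{4h^2}.\tag{9}$$

Let $Q=m+[-r-h,r+h]^d$ and $y\in[-h,h]^d$. If $f$ is smooth, then $\|\nabla^2f\|\le\operatorname{tr}\nabla^2f$, and the divergence theorem yields

$$\mathbb E_c|\nabla f(c+y)-\nabla f(c)|\le\frac{|y|}{(2r)^d}\int_Q\operatorname{tr}\nabla^2f\le\frac{|y|dL}r\Big(1+\frac hr\Big)^{d-1}\le\frac{3d^{3/2}Lh}r.$$

Mollification extends this bound to all $f$ under consideration. The difference of the two gradients has norm at most $2L$. Taking $b=\nabla f(c)$ in (9) and averaging over $c$ completes the proof. ∎

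## Appendix B. Proof of Lemma 5.2

Write $f_0(y)=f((1-\alpha)y)$. The function

$$J(x,t)=tf_0(x/t)+(t-1)/\alpha$$

is jointly convex on the convex set $\{t\ge q(x)\}$.

For $y\in K$, the function $\theta\mapsto f_0(\theta y)$ is convex on $[0,1/(1-\alpha)]$ with values in $[0,1]$. Its slopes on $[0,1]$ are therefore at most $1/\alpha$. For $t'\ge t\ge q(x)$, it follows that

$$t'f_0(x/t')-tf_0(x/t)\ge-\frac t\alpha\Big(1-\frac t{t'}\Big)\ge-\frac{t'-t}\alpha.$$

So $J$ is nondecreasing in $t$, and $\bar f(x)=\min_tJ(x,t)$ is convex.

The two bounds on $\bar f$ follow from $1\le q(x)\le1+|x|$. For a convex function, this growth bound implies the Lipschitz bound. Since $\bar f(x)\ge\bar f(x/q(x))$, the minimum is attained on $K$. There $\bar f=f_0\le\min(1,f+\alpha)$. ∎

## Appendix C. Proof of Lemma 5.3

We first recall the conversion of a probability to a phase [11]. Suppose that $U|0\rangle$ has a flag qubit that equals 1 with probability $p$. Let $Q$ be the product of the reflection about $U|0\rangle$ and the reflection about the subspace where the flag is 0. The plane spanned by the two flag components of $U|0\rangle$ is invariant under $Q$. On this plane, $(Q+Q^\dagger)/2=(1-2p)I$.

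Hamiltonian simulation [21] therefore applies $e^{itp}$ with error $\alpha$ using $O(|t|+\log(1/\alpha))$ controlled applications of $Q^{\pm1}$. All its other gates act on ancillas. We apply $U$ beforehand and $U^\dagger$ afterwards. To control $Q$, it suffices to control its elementary reflections, so the oracle itself is never controlled.

**The gate.** Write

$$\bar f=\min(q,2)\,(f\circ\Pi)+\frac{q-1}\alpha+\varrho,\qquad0\le\varrho\le(q-2)_+\le\alpha\bar f.$$

The middle term is known, so its phase needs no queries. We omit $\varrho$.

For the first term, let $U$ act as follows, controlled on $Z$. It prepares $\omega$ in superposition, queries $\Pi(x(Z,\omega))$, and rotates a flag qubit to probability

$$\frac12+\frac{c(\omega)\min(q,2)\,Y'}{8\Gamma\ell}\in\Big[\frac14,\frac34\Big].$$

Here $Y'$ is the answer clipped to $[-\ell,\ell]$. Clipping changes the mean by at most $\alpha$. Apply the conversion with $t=8\Gamma\ell$, and remove the known phase $t/2$. This takes $O((1+\Gamma)\ell)$ queries.

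**The error.** The expected absolute error in the phase is at most $\Gamma\alpha(\bar F+1)+2\Gamma\alpha$. By (4), this is at most $3\alpha T\ell^4$. Since $|e^{i\theta}-1|^2\le2|\theta|$, the error in the state is at most $(6\alpha T\ell^4)^{1/2}+\alpha\le e^{-\ell/3}$.

**The regret.** No operation changes the law of $Z$. Given $Z$, the law of $\omega$ at any query is its law in some state supported on the invariant plane. This holds because neither the oracle nor the flag rotation changes $\omega$.

Such a law is a mixture of the two laws obtained by conditioning $U|0\rangle$ on the flag. Each of these is at most four times the original law of $\omega$. By Lemma 5.2, each query therefore has regret at most $\min(1,4\bar F+4\alpha)$. Multiplying by the number of queries and using (4) gives $O(\ell^5)$. ∎

## Appendix D. Proof of Lemma 5.4

**(i)** Let $D=F-\mathbb E\varphi(z)$, so that $|D|\le\max(F,\Delta)$. Start from the smallest $M=2^j\Delta$ with $j\ge0$ and $M\ge e^{8\ell}$. We maintain the invariant $|D|\le M$, which implies $F\le2M$.

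Apply Lemma 5.3 to a qubit in uniform superposition, with $c=1/M$. Use the point $\mu+Ax$ on one branch and $\mu+Az$ on the other. Condition (4) holds, and the relative phase is $D/M$. A measurement in the Hadamard basis returns 1 with probability $\sin^2(D/2M)$. Thus $O(\ell)$ repetitions distinguish $|D|\le M/4$ from $M/2\le|D|\le M$, except with probability $e^{-2\ell}$.

Halve $M$ as long as $M>\Delta$ and the test reports the first case. This preserves the invariant. After $O(\ell)$ tests, either $M=\Delta$ or $M<4|D|$. In both cases (7) holds.

**(ii)** Define

$$\Psi(Z)=\mathbb E_{z,z'}\Big[|a|\,\varphi\Big(m+S^{1/2}z+\gamma z'+\gamma\frac{Za}{|a|}\Big)\Big].$$

Given $z'$, the vector $Za/|a|$ is standard Gaussian and plays the role of $z''$. The remaining part of $Z$ is centered and independent of it. Hence $\mathbb E[Z\Psi(Z)]=G$ by (6). In the Hermite decomposition $\Psi=\sum_k\Psi_k$, we therefore have $\Psi_1(Z)=\langle Z,G\rangle$.

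Let $n=\ell^2$. Bernstein's inequality gives $|p'(0)|\le2n\max_{[-1/2,1/2]}|p|$ for every polynomial $p$ of degree at most $n$. By duality, there are finitely many nodes $\rho_j\in[-\frac12,\frac12]$ and coefficients $c_j$ with

$$\sum_j|c_j|\le2n,\qquad\sum_jc_j\rho_j^k=\mathbf 1[k=1]\quad(0\le k\le n).$$

Let $Z'$ be an independent copy of $Z$. Then

$$\sum_jc_j\,\mathbb E_{Z'}\Psi\Big(\rho_jZ+\sqrt{1-\rho_j^2}\,Z'\Big)=\sum_k\Big(\sum_jc_j\rho_j^k\Big)\Psi_k(Z).\tag{10}$$

The right side differs from $\langle Z,G\rangle$ by at most $2n2^{-n}\|\Psi\|_{L^2}=e^{-\Omega(\ell^2)}$ in $L^2$. Replacing the leading factor $|a|$ in $\Psi$ by $\min(|a|,\ell)$ adds another error $e^{-\Omega(\ell^2)}$.

After this replacement, $w$ times the left side of (10) has the form required by Lemma 5.3, with $\Gamma=2\ell^3w$. We take $\omega=(j,Z',z,z')$, where $j$ is drawn with probability proportional to $|c_j|$. The constant $\bar f(u)$ contributes only a global phase.

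Averaged over $Z$ and $\omega$, the argument of $\varphi$ has exactly the law of $x$. So $\bar F=F\le2M$, and (4) holds. ∎

## Appendix E. Proof of Lemma 5.5

### E.1. Bounding the noise and the increments

The set $\mathcal C=\{y:\varphi(y)\le8\Delta,\ \varphi(-y)\le8\Delta\}$ is symmetric and convex. By (5), its Gaussian measure is at least $3/4$.

Put $n_s=m_s-\tilde m_s$. This is a centered isotropic Gaussian vector with standard deviation at most $\lambda\sqrt\ell/\gamma\le\gamma/\ell^2$ in each coordinate. We apply (2) and Gaussian concentration to it. We also use the fact that a standard Gaussian $d\times d$ matrix has norm at most $2\sqrt d+\ell$, except with probability $e^{-\ell^2/2}$.

A union bound shows that, except with probability $e^{-\ell/2}$, every search in Lemma 5.4(i) succeeds and

$$n_s\in\gamma\mathcal C,\qquad|n_s|\le\sqrt d,\qquad\|P_s-\tilde P_s\|\le\frac{3\beta d\ell^{3/2}}{\gamma^2}\le\frac\kappa2$$

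for all $s\le N+1$. In particular,

$$\tfrac12\tilde P_s\preceq P_s\preceq\tfrac32\tilde P_s.\tag{11}$$

We fix such an outcome. The rest of the proof is deterministic, and expectations refer only to the Gaussian point $x$ of a window.

Use (6) and $\varphi\ge0$, and truncate the one-dimensional Gaussian factors at $\ell$. This gives $\gamma|g_s|\le\ell F_s+e^{-\Omega(\ell^2)}$ and $\gamma^2\|H_s\|\le\ell^2F_s+e^{-\Omega(\ell^2)}$. By (7),

$$w_s|g_s|\le3\ell/\gamma,\qquad w_s\|H_s\|\le3\ell^2/\gamma^2.\tag{12}$$

By induction, $|m_s|\le3\lambda N\ell/\gamma+\sqrt d\le e^\ell$ and $S_s\preceq200I$. So every step has a valid window, and the stage is completed.

### E.2. Two telescoping sums

Expand $|\tilde m_{j+1}-y|^2$ using (8), and note that $\lambda w_j^2|g_j|^2\le\kappa$ by (12). For every $y$ and every $s\le N+1$,

$$\sum_{j<s}w_j\,g_j\cdot(\tilde m_j-y)\le\kappa N\Big(\frac{|y|^2-|\tilde m_s-y|^2}{2R^2}+\frac12\Big).\tag{13}$$

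By (12), the eigenvalues of $\beta w_s\tilde P_s^{-1/2}H_s\tilde P_s^{-1/2}$ lie in $[0,1]$, where $t\le2\log(1+t)$. Also, $\tilde P_{N+1}\preceq O(d\ell^4)I$. Together with (11), this gives

$$\sum_sw_s\operatorname{tr}(S_sH_s)\le\frac4\beta\log\frac{\det\tilde P_{N+1}}{\det\tilde P_1}\le\frac{4d\ell}\beta\le\kappa N.\tag{14}$$

### E.3. Moving the noise into the comparison point

Fix $s$. Let $v'=(1-6\gamma)v$ and $\zeta=\gamma(z'+z'')$. Let $\iota=1$ if $g_s\cdot n_s>0$, and let $\iota=0$ otherwise. We compare $x=\tilde m_s+n_s+S_s^{1/2}z+\zeta$ with

$$y=v'+(1+\iota)n_s+2\zeta=(1-6\gamma)v+3\gamma\,\frac{(1+\iota)n_s}{3\gamma}+3\gamma\,\frac{2\zeta}{3\gamma}.$$

This is a convex combination of $v$, a point of $\mathcal C$, and a centered Gaussian with covariance $\frac89I$. Hence $\mathbb E\varphi(y)\le27\gamma\Delta\le\kappa\Delta$.

Take expectations in $\varphi(x)+\nabla\varphi(x)\cdot(y-x)\le\varphi(y)$ and integrate by parts. We obtain

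$$E_s:=F_s+(g_s\cdot n_s)_++2\gamma^2\operatorname{tr}H_s\le\kappa\Delta+g_s\cdot(\tilde m_s-v')+\operatorname{tr}(S_sH_s).$$

All three terms of $E_s$ are nonnegative. Multiply by $w_s\le1/\Delta$, sum, and apply (13) and (14):

$$0\le\sum_{j<s}w_jE_j\le\kappa N\Big(3-\frac{|\tilde m_s-v'|^2}{2R^2}\Big).$$

Consequently,

$$\sum_sw_sE_s\le3\kappa N,\qquad|m_s-v|\le\sqrt6R+6\gamma R+\sqrt d\le2.5R.\tag{15}$$

### E.4. Halving the excess loss

By (7) and (15), $N\le4\sum_sw_s(F_s+\Delta)\le12\kappa N+4\Delta W$. Hence $W\ge N/(5\Delta)$.

Put $S'=(3P_{N+1})^{-1}$. The matrices $\tilde P_s$ increase with $s$, so (11) gives $S'\preceq S_s$ for every $s$. By Jensen's inequality,

$$\mathbb E\varphi(\bar m+S'^{1/2}z)\le\frac1W\sum_sw_sF_s\le15\kappa\Delta\le\frac\Delta2.\tag{16}$$

This is the first condition in (5) for the new pair. It also gives $\varphi(\bar m)\le\Delta/2$. Moreover, $S'\preceq67I$, so $\|A'\|\le9\|A\|$.

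### E.5. Keeping the minimizer within range

Let $\Sigma_s=S_s+2\gamma^2I$ be the covariance of $x$. Fix $y\in\{v,\bar m\}$ and put $h=y-m_s$. By (15), $|h|\le5R$ and $|y|\le3.5R$. Integration by parts and truncation give

$$h^{\top}H_sh=\mathbb E\big[(h\cdot\nabla\varphi(x))\,h^{\top}\Sigma_s^{-1}(x-m_s)\big]\le\frac{5R\ell}\gamma\,\mathbb E|h\cdot\nabla\varphi(x)|+e^{-\Omega(\ell^2)}.\tag{17}$$

Let $V=\varphi(m_s)-\varphi(x)+(x-m_s)\cdot\nabla\varphi(x)$. Convexity gives $V\ge0$ and $h\cdot\nabla\varphi(x)\le\varphi(y)+V$. Since $\varphi(m_s)\le F_s$, we also have $\mathbb EV\le\operatorname{tr}(\Sigma_sH_s)$. Using $|t|=2t_+-t$, we conclude that

$$\mathbb E|h\cdot\nabla\varphi(x)|\le2\varphi(y)+2\operatorname{tr}(\Sigma_sH_s)+g_s\cdot(\tilde m_s-y)+g_s\cdot n_s.$$

Multiply by $w_s$ and sum. By (13)–(16), the four terms contribute at most $N$, $8\kappa N$, $7\kappa N$ and $3\kappa N$. Their total is less than $2N$. So (17) yields

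$$\sum_sw_s(y-m_s)^{\top}H_s(y-m_s)\le\frac{11R\ell N}\gamma$$

for both choices of $y$.

Finally, write $v-\bar m=(v-m_s)-(\bar m-m_s)$, and use $H_s\succeq0$ together with (11):

$$(v-\bar m)^{\top}S'^{-1}(v-\bar m)\le\frac92\Big(\kappa(2.5R)^2+\frac{44\beta R\ell N}\gamma\Big)=\frac92\Big(\frac1{16}+\frac{44}{\gamma\ell}\Big)R^2\le R^2.$$

The left side equals $|A'^{-1}(u-\mu')|^2$, so the second condition in (5) also holds. ∎
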